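\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,tikz}

\newcommand{\CSA}{\textsc{csa}}
\newcommand{\MC}{$k$-\textsc{mc}}
\newcommand{\OBI}{$k$-\textsc{obi}}
\newcommand{\IBI}{\textsc{ibi}}
\newcommand{\ER}{\textsc{er}}
\newcommand{\PG}{\textsc{pg}}
\newcommand{\RS}{\mathit{RS}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\q}{\mathtt{q}}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\ktr}[1]{\xrightarrow{#1}_k}

\begin{document}
\title{A Short Soundness Proof for $k$-Multiparty Compatibility of Bound
  Independent Session Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Soundness Proof for $k$-Multiparty Compatibility}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the soundness theorem of Lange and Yoshida
for communicating session automata (\CSA): a system that is $k$-output bound
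independent, input bound independent, and $k$-multiparty compatible is safe
over unbounded channels. The proof has two parts: ($i$) the commutation of
actions of distinct participants; and ($ii$) one induction on the length of an
execution, adapted from the theory of stubborn sets. It needs neither the
$k$-closed sets of executions nor the induction on the bound used in the
original proof. We also show that, under the two independence assumptions,
$k$-safety alone implies safety.
\end{abstract}

\section{Introduction}\label{sec:intro}

Communicating automata model processes that exchange messages through
unbounded first-in-first-out queues. Their basic correctness properties are
undecidable~\cite{BZ83}, so verification relies on sufficient conditions.
\emph{Communicating session automata} (\CSA) are deterministic and never offer
both a send and a receive in one state. They include the automata that arise
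from multiparty session types~\cite{HYC08,DY13}. For \CSA, Lange and
Yoshida~\cite{LY19} introduced \emph{$k$-multiparty compatibility} (\MC), a
condition on the finitely many configurations that are reachable when each
queue has capacity $k$. Their main result~\cite[Theorem~1]{LY19} is that \MC\
implies safety over unbounded queues, provided that the bound never restricts a
choice between sends (\OBI) and that no automaton ever has a choice between
enabled receives (\IBI). The obstacle to proving it is that an execution need
not have a $k$-bounded reordering, as Example~\ref{ex:intro} shows.

\begin{example}\label{ex:intro}
The system below is $1$-multiparty compatible. We write $\p\q!a$ for sending
$a$ from $\p$ to $\q$, $\p\q?a$ for its reception by $\q$, and $+$ for
branching.
\[
M_\p:\ \p\q!a\cdot\p\q!a\cdot(\q\p?b+\q\p?c)
\qquad
M_\q:\ (\q\p!b+\q\p!c)\cdot\p\q?a\cdot\p\q?a
\]
The execution $\p\q!a\cdot\p\q!a$ exceeds the bound $1$, and reordering does
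not help. If we first \emph{extend} it by $\q\p!b\cdot\p\q?a$, then it can be
reordered into the $1$-bounded execution
$\q\p!b\cdot\p\q!a\cdot\p\q?a\cdot\p\q!a$.
\end{example}

The theorem follows quickly once every execution $\phi$ can be extended and
reordered in this way. When the first action of $\phi$ is blocked by a full
queue, \MC\ supplies a $k$-bounded detour that unblocks it. However, the detour
and $\phi$ may resolve some participant's choice differently. The proof
in~\cite{LY19} therefore maintains a whole \emph{$k$-closed set} of detours,
which covers all choices, and transports this set along $\phi$. This passes
from bound $k$ to bound $k{+}1$. The hypotheses are then re-established at
$k{+}1$, and the argument is iterated.

We instead \emph{stop the detour as soon as it reaches any participant that
occurs in $\phi$}. The part already traversed commutes with $\phi$. The
participant we have reached can make its first move of $\phi$ within the bound,
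by \OBI\ or \IBI. What remains of $\phi$ is shorter, and induction applies. One
detour suffices, and no intermediate bound appears. This is the exchange
argument of stubborn and persistent sets~\cite{Val91,God96}. Our contribution is
to see that it applies directly to the $k$-bounded semantics.

\paragraph{Synopsis}
In \S~\ref{sec:csa}, we recall the model. In \S~\ref{sec:sound}, we state the
soundness theorem and give its complete proof, which relies on no outside
result. In \S~\ref{sec:more}, we derive further consequences for \OBI\ and
\IBI\ systems, and correct a statement of~\cite{LY19} on local behaviours. We
review earlier work in \S~\ref{sec:related} and conclude in \S~\ref{sec:conc}.
The proofs for \S~\ref{sec:more}, which soundness does not need, are in
Appendix~\ref{app:proofs}.

\section{Session Automata and Bound Independence}\label{sec:csa}

The definitions in this section are those of~\cite{LY19}. We fix a finite set
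$\mathcal P$ of \emph{participants} and a finite set of messages. There is one
\emph{channel} $\p\q$ for each ordered pair of distinct participants. An
\emph{action} $\ell$ is a \emph{send} $\p\q!a$, whose \emph{subject} is $\p$,
or a \emph{receive} $\p\q?a$, whose subject is $\q$. An action \emph{of} $\p$
is one with subject $\p$.

Let $\phi,\psi,\chi$ range over finite words of actions, with $\epsilon$ the
empty word. The projection $\pi_\p(\phi)$ keeps only the actions of $\p$. We
say that $\p$ \emph{occurs} in $\phi$, written $\p\in\phi$, if
$\pi_\p(\phi)\neq\epsilon$. We write $\phi\asymp\psi$ if
$\pi_\p(\phi)=\pi_\p(\psi)$ for every $\p$.

\begin{definition}[System]
A \emph{system} of \CSA\ is a family $S=(M_\p)_{\p\in\mathcal P}$, where
$M_\p$ is a finite deterministic automaton whose transitions are labelled by
actions of $\p$. Each state is \emph{final} (it has no outgoing transition), or
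else \emph{sending} (all its outgoing transitions are sends) or
\emph{receiving} (all are receives).
\end{definition}

\begin{definition}[Execution]
A \emph{configuration} consists of a local state of each $M_\p$ and a word of
messages, the \emph{queue}, for each channel. In the initial configuration
$s_0$, all automata are in their initial states and all queues are empty. We
write $s\tr{\ell}s'$ if $s'$ results from $s$ when the subject of $\ell$ takes
a transition labelled $\ell$ and
\begin{itemize}
\item for $\ell=\p\q!a$, the message $a$ is appended to queue $\p\q$;
\item for $\ell=\p\q?a$, the head of queue $\p\q$, which must be $a$, is
  removed.
\end{itemize}
Then $\ell$ is \emph{enabled} at $s$. An \emph{execution} $s\tr{\phi}t$ is a
sequence of such steps. It is \emph{$k$-bounded}, written $s\ktr{\phi}t$, if
every queue has length at most $k$ throughout.
\end{definition}

By determinism, $s$ and $\phi$ determine $t$, and we omit $t$ when it is not
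needed. The set $\RS(S)$, resp.\ $\RS_k(S)$, consists of the configurations
reached from $s_0$ by executions, resp.\ $k$-bounded executions. Throughout,
$k$ is a positive integer.

\begin{definition}[$k$-Safety]
$S$ is \emph{$k$-safe} if every $s\in\RS_k(S)$ satisfies \emph{eventual
reception} and \emph{progress}:
\begin{description}
\item[(\ER)] if $a$ is the head of queue $\p\q$ in $s$, then some $k$-bounded
  execution from $s$ ends with $\p\q?a$;
\item[(\PG)] if $\p$ is in a receiving state in $s$, then some $k$-bounded
  execution from $s$ ends with a receive of $\p$.
\end{description}
$S$ is \emph{safe} if both conditions hold for every $s\in\RS(S)$, with no
bound on the executions.
\end{definition}

\begin{definition}[Bound independence]
$S$ is \emph{$k$-output bound independent} (\OBI) if, whenever $s\in\RS_k(S)$
and $s\ktr{\ell}$ for a send $\ell$ of $\p$, we have $s\ktr{\ell'}$ for every
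label $\ell'$ leaving the local state of $\p$ in $s$.
$S$ is \emph{input bound independent} (\IBI) if, whenever a receive of $\p$ is
enabled at $s\in\RS(S)$, no other action of $\p$ is enabled at $s$.
\end{definition}

A system is \emph{directed} if the transitions leaving any one state all use
the same channel, as in Example~\ref{ex:intro}. Such a system is \IBI, and it
is \OBI\ for every $k$.

\section{Soundness of Bounded Compatibility}\label{sec:sound}

\subsection{Multiparty Compatibility}

Compatibility adds to $k$-safety the requirement that the bound can delay a
send but cannot rule it out.

\begin{definition}[$k$-Exhaustivity and \MC~\cite{LY19}]
$S$ is \emph{$k$-exhaustive} if, for every $s\in\RS_k(S)$, every $\p$ in a
sending state in $s$, and every label $\ell$ leaving that state, there is
$\chi$ such that $s\ktr{\chi\cdot\ell}$ and $\p\notin\chi$.
$S$ is \emph{$k$-multiparty compatible} (\MC) if it is both $k$-exhaustive and
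$k$-safe.
\end{definition}

\begin{theorem}[Lange and Yoshida]\label{thm:sound}
Every system of \CSA\ that is \OBI, \IBI, and \MC\ is safe.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:sound}}

We start with the standard commutation property of the unbounded semantics.

\begin{lemma}\label{lem:comm}
If $s\tr{\phi}t$, $s\tr{\psi}t'$, and no participant occurs in both $\phi$ and
$\psi$, then $t\tr{\psi}u$ and $t'\tr{\phi}u$ for some $u$.
\end{lemma}

\begin{proof}
Suppose first that $\phi$ and $\psi$ are single actions. They affect different
automata, so the claim is clear if they use different channels. Otherwise they
are $\p\q!b$ and $\p\q?a$, in some order. Since the receive is enabled, the
queue has the form $a\cdot w$. Both orders are then possible, and both leave
$w\cdot b$. In general, fill a $|\phi|\times|\psi|$ grid with such squares.
\qed
\end{proof}

The next lemma says that every execution can be extended and then reordered
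into a $k$-bounded one. Figure~\ref{fig:step} shows the inductive step.

\begin{lemma}\label{lem:ext}
Let $S$ be \OBI, \IBI, and $k$-exhaustive. If $s\in\RS_k(S)$ and
$s\tr{\phi}t$, then there are $\psi$, $\phi'$, and $u$ such that
\[
s\ktr{\psi}u,\qquad t\tr{\phi'}u,\qquad \psi\asymp\phi\cdot\phi'.
\]
\end{lemma}

\begin{proof}
We use induction on $|\phi|$, for all $s\in\RS_k(S)$ at once. If
$\phi=\epsilon$, take $\psi=\phi'=\epsilon$ and $u=s$. Now let
$\phi\neq\epsilon$.

\smallskip\noindent\textbf{(1) Reach a participant of $\phi$.}
Some $k$-bounded execution from $s$ ends with the first action of $\phi$: a
receive can be fired at once, and for a send this is $k$-exhaustivity. Cut this
execution at its first action $\ell$ whose subject, say $\p$, occurs in $\phi$.
We obtain
\[
s\ktr{\chi}s_1\ktr{\ell}
\]
where no participant occurs in both $\chi$ and $\phi$. By
Lemma~\ref{lem:comm}, $s_1\tr{\phi}t_1$ and $t\tr{\chi}t_1$ for some $t_1$.

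\smallskip\noindent\textbf{(2) Let it move as in $\phi$.}
Write $\phi=\phi_1\cdot\ell'\cdot\phi_2$, where $\ell'$ is the first action of
$\p$ in $\phi$. We claim that $s_1\ktr{\ell'}$. Since $\p\notin\phi_1$, both
$\ell$ and $\ell'$ leave the local state of $\p$ in $s_1$. If this state is
sending, the claim holds by \OBI. If it is receiving, run $\phi_1$ from $s_1$.
Afterwards $\ell'$ is enabled, and so is $\ell$ by Lemma~\ref{lem:comm}. Hence
$\ell'=\ell$ by \IBI, and the claim holds again.

\smallskip\noindent\textbf{(3) Apply induction.}
Let $s_1\ktr{\ell'}s_2$, so that $s_2\in\RS_k(S)$. Lemma~\ref{lem:comm},
applied at $s_1$ to $\ell'$ and $\phi_1$, gives
$s_2\tr{\phi_1\cdot\phi_2}t_1$. This execution is shorter than $\phi$, so there
are $s_2\ktr{\psi_2}u$ and $t_1\tr{\phi''}u$ with
$\psi_2\asymp\phi_1\cdot\phi_2\cdot\phi''$. Take
$\psi=\chi\cdot\ell'\cdot\psi_2$ and $\phi'=\chi\cdot\phi''$. Then
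$s\ktr{\psi}u$, $t\tr{\phi'}u$, and
$\psi\asymp\chi\cdot\phi\cdot\phi''\asymp\phi\cdot\phi'$.
\qed
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,x=2.5cm,y=1.5cm]
\node (s) at (0,1) {$s$};
\node (s1) at (1,1) {$s_1$};
\node (s2) at (2,1) {$s_2$};
\node (u) at (3,1) {$u$};
\node (t) at (0,0) {$t$};
\node (t1) at (1,0) {$t_1$};
\draw[->,very thick] (s) -- node[above] {$\chi$} (s1);
\draw[->,very thick] (s1) -- node[above] {$\ell'$} (s2);
\draw[->,very thick] (s2) -- node[above] {$\psi_2$} (u);
\draw[->] (s) -- node[left] {$\phi$} (t);
\draw[->] (s1) -- node[left] {$\phi$} (t1);
\draw[->] (t) -- node[below] {$\chi$} (t1);
\draw[->] (s2) -- node[right=6pt] {$\phi_1\cdot\phi_2$} (t1);
\draw[->] (t1) to[bend right=20] node[below] {$\phi''$} (u);
\end{tikzpicture}
\caption{The inductive step of Lemma~\ref{lem:ext}. Thick arrows are
  $k$-bounded.}\label{fig:step}
\end{figure}

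\begin{proof}[of Theorem~\ref{thm:sound}]
Let $t\in\RS(S)$. Lemma~\ref{lem:ext} with $s=s_0$ gives $t\tr{\phi'}u$ for
some $u\in\RS_k(S)$.

\smallskip\noindent\textbf{(\ER)}
Let $a$ be the head of queue $\p\q$ in $t$. If $\phi'$ contains a receive on
$\p\q$, the first one is $\p\q?a$. Otherwise $a$ is still the head in $u$, and
$k$-safety gives an execution from $u$ that ends with $\p\q?a$.

\smallskip\noindent\textbf{(\PG)}
Let $\p$ be in a receiving state in $t$. If $\p\in\phi'$, its first action in
$\phi'$ is a receive. Otherwise $\p$ is still in that state in $u$, and
$k$-safety gives an execution from $u$ that ends with a receive of $\p$.
\qed
\end{proof}

\section{Exhaustive and Existentially Bounded Automata}\label{sec:more}

Theorem~\ref{thm:sound} used only that $t$ can reach $\RS_k(S)$. This section
draws further consequences from Lemma~\ref{lem:ext} and its proof.

\subsection{Exhaustivity from Eventual Reception}

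Suresh and Yoshida~\cite[Theorem~24]{SY25} showed that directed $k$-safe
systems are $k$-exhaustive. Directedness can be relaxed to \OBI. As a result,
$k$-exhaustivity can be dropped from the hypotheses of
Theorem~\ref{thm:sound}.

\begin{proposition}\label{prop:redundant}
(1) If $S$ is \OBI\ and $k$-safe, then it is $k$-exhaustive.
(2) If $S$ is \OBI\ and \IBI, then it is $k$-safe if and only if it is safe and
$k$-exhaustive.
\end{proposition}

\subsection{Local Behaviours}

For $s\in\RS_k(S)$ and $k\le n\le\infty$, let
$L^n_\p(s)=\{\pi_\p(\phi)\mid s\xrightarrow{\phi}_n\}$ be the set of
\emph{local traces} of $\p$ from $s$ under bound $n$, where $n=\infty$ means no
bound. For \OBI\ and \IBI\ systems, these sets characterise $k$-exhaustivity.

\begin{proposition}\label{prop:traces}
(1) If $L^k_\p(s)=L^{k+1}_\p(s)$ for all $\p$ and all $s\in\RS_k(S)$, then $S$
is $k$-exhaustive.
(2) If $S$ is \OBI, \IBI, and $k$-exhaustive, then $L^k_\p(s)=L^n_\p(s)$ for
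all $\p$, all $s\in\RS_k(S)$, and all $k\le n\le\infty$.
\end{proposition}

Under the hypotheses of (2), \cite[Theorem~3(2)]{LY19} asserts more: that the
$k$-bounded and $(k{+}1)$-bounded transition systems are weakly bisimilar once
all actions other than those of $\p$ are made silent. With the usual notion of
weak bisimilarity, this does not hold.

\begin{example}
The system of Example~\ref{ex:intro} is directed. It is also $1$-exhaustive:
only the second send of $\p$ can be blocked, and $\q$ can unblock it on its
own. Under bound $2$, $\p$ can send both messages before $\q$ moves. From
there, each of $\q\p?b$ and $\q\p?c$ is possible after silent steps. Under
bound $1$, the second send of $\p$ comes after a receive of $\q$, hence after
$\q$ has chosen. So every configuration reached by the visible trace
$\p\q!a\cdot\p\q!a$ allows only one of these two receives. The two transition
systems are therefore not weakly bisimilar.
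\end{example}

\subsection{Existential Boundedness}

A word of actions is \emph{valid} if, in each of its prefixes and on each
channel, the sequence of received messages is a prefix of the sequence of sent
messages. A valid word with $Y$ receives on a channel is
\emph{$k$-match-bounded} on that channel if $\min\{x,Y\}-y\le k$ for each prefix
with $x$ sends and $y$ receives on it. Following~\cite{KM21,LY19}, $S$ is
\emph{existentially $k$-bounded} if every execution from $s_0$ is
$\asymp$-equivalent to a valid word that is $k$-match-bounded on all channels.
Lemma~\ref{lem:ext} gives a direct proof of~\cite[Theorem~4(1)]{LY19}.

\begin{proposition}\label{prop:exist}
Every \OBI, \IBI, and $k$-exhaustive system is existentially $k$-bounded.
\end{proposition}

\subsection{Reduced Transition Systems}

The proof of Theorem~\ref{thm:sound} never inspects the length of a queue, so
it applies to other ways of pruning the state space.

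\begin{proposition}\label{prop:reduced}
Let $S$ be \IBI, and let $G$ be a subgraph of its transition system on $\RS(S)$
that contains $s_0$. Then $S$ is safe if the following hold for every node $s$
of $G$ and all $\p,\q$:
\begin{enumerate}
\item if a send of $\p$ labels an edge of $G$ from $s$, then so does every
  label leaving the local state of $\p$ in $s$;
\item if $\p$ is not in a final state in $s$, then $\p$ occurs in some path of
  $G$ from $s$;
\item if $a$ is the head of queue $\p\q$ in $s$, then some path of $G$ from $s$
  ends with $\p\q?a$.
\end{enumerate}
\end{proposition}

\begin{remark}
The tool of~\cite{LY19} checks \OBI, $k$-exhaustivity, and $k$-safety on a
reduced graph. Conditions 1--3 play these roles for an arbitrary graph.
Appendix~A of~\cite{LY19} also states a hybrid variant of
Theorem~\ref{thm:sound}, with \OBI\ checked on the reduced graph and \MC\ on
the full $k$-bounded one. That variant depends on their reduction algorithm,
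and we make no claim about it.
\end{remark}

\section{Related Work}\label{sec:related}

\paragraph{Multiparty compatibility}
Compatibility conditions for the automata of multiparty session types go back
to Deni\'elou and Yoshida~\cite{DY13}. Theorem~\ref{thm:sound} and the notions
in it are due to Lange and Yoshida~\cite{LY19}, and theirs is the only earlier
proof we know. It is outlined in their Appendix~B. Their appendices contain a
bounded form of Lemma~\ref{lem:comm}, the statement of Lemma~\ref{lem:ext} both
for $(k{+}1)$-bounded executions and for executions from $s_0$, and the ``if''
direction of Proposition~\ref{prop:redundant}(2). They too deduce safety by
returning to $\RS_k(S)$. The difference lies in the proof of
Lemma~\ref{lem:ext}. Its three steps replace their lemmas on constructing and
transporting $k$-closed sets, the lifting of the hypotheses from $k$ to
$k{+}1$, and an appeal to the correctness of their partial order reduction.
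Suresh and Yoshida~\cite{SY25} study \MC\ under failures, and
Proposition~\ref{prop:redundant}(1) extends one of their results.

\paragraph{Partial order reduction}
The technique behind Lemma~\ref{lem:ext} comes from Valmari's stubborn
sets~\cite{Val91} and Godefroid's persistent sets~\cite{God96}. To mimic an
execution in a reduced graph, one either moves one of its actions to the front
or inserts an action that commutes with all of it. Neele, Valmari, and
Willemse~\cite[\S~3]{NVW21} give a detailed account of both moves. In this
vocabulary, \OBI\ and \IBI\ make the actions allowed by the bound a persistent
set of the unbounded system, and $k$-exhaustivity excludes the \emph{ignoring
problem}. Partial order reduction is used in~\cite{LY19} to shrink the
$k$-bounded transition system. Here that system is itself treated as a
reduction. In a similar spirit, Desai, Garg, and Madhusudan~\cite{DGM14} verify
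asynchronous programs by exploring interleavings that keep queues short.

\section{Conclusions}\label{sec:conc}

We have proved that \OBI, \IBI, and \MC\ systems of \CSA\ are safe, using
commutation and one induction. Each hypothesis is used at one place:
$k$-exhaustivity to reach a participant of the given execution, \OBI\ and \IBI\
to let that participant move as the execution prescribes, and $k$-safety to
conclude. As in the original theorem, \IBI\ is an assumption on the unbounded
system. We have not revisited its decidable approximations or the complexity
results of~\cite{LY19}.

\appendix

\section{Proofs for Section~\ref{sec:more}}\label{app:proofs}

\begin{proof}[of Proposition~\ref{prop:redundant}]
\textbf{(1)} Let $s\in\RS_k(S)$, and let $\ell=\p\q!a$ leave the local state of
$\p$ in $s$. We first find a $k$-bounded execution from $s$ in which $\p$
occurs. If queue $\p\q$ is not full, take $\ell$. Otherwise (\ER) gives a
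$k$-bounded execution that ends with a receive on $\p\q$. If $\p$ does not
occur in it, the queue now has room and we append $\ell$.

Let $\chi$ be the part of this execution before the first action of $\p$. That
action is a send from the same local state as $\ell$, so \OBI\ gives
$s\ktr{\chi\cdot\ell}$, with $\p\notin\chi$.

\smallskip\noindent
\textbf{(2)} The ``only if'' direction is (1) together with
Theorem~\ref{thm:sound}. Conversely, let $s\in\RS_k(S)$. For each instance of
(\ER) or (\PG) at $s$, safety gives an execution $\phi$ from $s$ that ends with
the required receive. The $k$-bounded execution $\psi$ of Lemma~\ref{lem:ext}
contains every action of $\phi$, so a prefix of $\psi$ ends with that receive.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:traces}]
\textbf{(1)} Let $\ell$ be a send leaving the local state of $\p$ in
$s\in\RS_k(S)$. Then $\ell\in L^{k+1}_\p(s)=L^k_\p(s)$. Hence some $k$-bounded
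execution from $s$ has $\ell$ as its only action of $\p$. Cut it after $\ell$.

\smallskip\noindent
\textbf{(2)} Clearly $L^k_\p(s)\subseteq L^n_\p(s)$. Conversely, if
$s\tr{\phi}$, then Lemma~\ref{lem:ext} gives $s\ktr{\psi}$ such that
$\pi_\p(\phi)$ is a prefix of $\pi_\p(\psi)$. The set $L^k_\p(s)$ is closed
under prefixes, so it contains $\pi_\p(\phi)$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:exist}]
Let $s_0\tr{\phi}$. Lemma~\ref{lem:ext} gives $s_0\ktr{\psi}$ with
$\psi\asymp\phi\cdot\phi'$. Form $\hat\phi$ by keeping, for each $\p$, only the
first $|\pi_\p(\phi)|$ actions of $\p$ in $\psi$. Then $\hat\phi\asymp\phi$.

Fix a channel, on which $\phi$ has $X$ sends and $Y\le X$ receives. On this
channel, $\hat\phi$ keeps the first $X$ sends and the first $Y$ receives of
$\psi$. Each prefix of $\hat\phi$ comes from a prefix of $\psi$ with $x$ sends
and $y$ receives, where $0\le x-y\le k$. It therefore has $\min\{x,X\}$ sends
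and $\min\{y,Y\}\le\min\{x,X\}$ receives. Both message sequences are prefixes
of the sequence sent on the channel in $\psi$, so $\hat\phi$ is valid. It is
$k$-match-bounded because
\[
\min\{x,X,Y\}-\min\{y,Y\}=\min\{x,Y\}-\min\{y,Y\}\le x-y\le k.
\]
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:reduced}]
In Lemma~\ref{lem:ext}, replace $\RS_k(S)$ by the nodes of $G$, and $k$-bounded
executions by paths of $G$. Step~(1) needs only a path in which some
participant of $\phi$ occurs, and condition~2 supplies one. In step~(2),
condition~1 replaces \OBI. Step~(3) is unchanged. Thus every reachable
configuration can reach a node of $G$. The proof of Theorem~\ref{thm:sound} now
applies, with condition~3 for (\ER) and condition~2 for (\PG).
\qed
\end{proof}

\end{document}
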